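# A Sharp Error Bound for Distributionally Robust Model Order Reduction of Stable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model order reduction for discrete-time nonlinear systems that have linear growth and forget their initial state exponentially in mean square. At each step the input follows an unknown law from a Wasserstein ball. Fix an encoder of the state, and let $\varepsilon_j$ be the worst-case error in predicting the output $j$ steps ahead from the encoded state and the intervening inputs. The encoder may be countably valued, or continuous together with the system and the predictors. We construct a measurable decoder for which the projected model has worst-case, time-averaged root-mean-square error at most $\varepsilon_0+2\sum_{j\ge1}\varepsilon_j$, plus an arbitrarily small slack. The model is deterministic, and no Lipschitz or stability constant enters the bound. For every positive radius and every finitely supported sequence with $\varepsilon_0=\varepsilon_1=0$, there is a system on which no deterministic model of the same size beats the bound. Among deterministic models with a given finite number of states, the construction with the best encoder of recent inputs is within a factor $O(\log^{3/2}(1/\gamma))$ of the optimal error $\gamma$.

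## I. Introduction

A reduced model is built from assumptions about the inputs and is then run on inputs that may violate them. Liu, Kawano, Dou and Cao [1] describe this as a Stackelberg game: the designer fixes the reduced model, and an adversary picks the input law from a Wasserstein ball. They treat linear systems and leave the nonlinear case open.

For nonlinear systems, good reduced coordinates do not automatically give a good reduced model. The coordinates are assessed on states that the full system visits. The reduced model visits other states, where that assessment says nothing, and it may diverge. We show that a suitable decoder removes this difficulty for all input laws in the ball at once.

*Literature review.* For linear systems, the Hankel singular values measure how well the past can be compressed, and they also bound the error of dynamic reduced models [2]. Nonlinear balancing [3], [4] extends the coordinates. The a priori error bounds of generalized incremental, differential and stochastic balancing [5]–[7] need constant matrices that solve Lyapunov-type inequalities, together with structural conditions such as symmetry of the vector field.

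Autoencoders [8] and covariance balancing [9] apply more widely. Otto, Padovan and Rowley [9] judge an encoder by how well it predicts future outputs, and we adopt their viewpoint. Their bound, proved for conditionally Gaussian states, concerns this prediction error and not the simulation error of a reduced model.

Two earlier approaches pass from compression to recursion. Approximate information states [10] require accuracy uniformly over histories. Woodruff and Yang [11] turn one-way communication protocols into sequential ones. They substitute an arbitrary consistent past when the protocol is exact, and resample the past when the inputs have a known product law. Here the accuracy holds only in mean square and the law is unknown, so neither approach applies.

Minimizing a storage function [12] over unresolved variables is a classical way to preserve dissipation, as in quasi-equilibrium closures [13]. Our step is to apply it to a storage function for the worst-case prediction error, so that the reduced model inherits accuracy.

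*Contribution.* Under Assumption II.1 below, we prove the following.

1. For countably valued encoders, and for continuous data, some decoder gives a deterministic model with distributionally robust error at most $\varepsilon_0+2\sum_{j\ge1}\varepsilon_j$ plus any positive slack (Theorem III.2).
2. For positive radius, the coefficient of every $\varepsilon_j$ with $j\ge2$ is optimal. At least half the bound is unavoidable even for independent and identically distributed (i.i.d.) inputs and randomized finite-state models. Prediction errors measured only under i.i.d. inputs give no such bound (Theorem III.4).
3. The value of the game over deterministic $N$-state models is determined, up to logarithmic factors, by a static compression problem (Theorem III.5).
4. Smooth, Lipschitz, incrementally exponentially stable systems admit a bound in terms of truncated singular values, with no Lyapunov inequality and no symmetry (Corollary IV.1).

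The decoder can be discontinuous, and we do not claim a polynomial-time algorithm.

*Organization.* The problem is posed in Section II and the main theorems are stated in Section III. Section IV gives the construction, Section V an example, and Section VI concluding remarks. The longer proofs are in the appendices.

*Notation.* The Euclidean norm is $|\cdot|$, and $\Lambda(x)=1+|x|^2$. We write $[N]=\{1,\dots,N\}$ and $u_{[k,l)}=(u_k,\dots,u_{l-1})$. The 2-Wasserstein distance is $\mathcal W_2$, and $\preceq$ is the semidefinite order. For a random sequence $e$ we use the seminorm
$$\|e\|_{\rm av}=\Big(\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|e_k|^2\Big)^{1/2}.$$

## II. Distributionally Robust Model Order Reduction

Let $X\subseteq\mathbb R^n$ be closed, let $f:X\times\mathbb R^m\to X$ and $h:X\to\mathbb R^p$ be Borel, and consider
$$\Sigma:\quad x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k).\tag{1}$$
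The state reached from $x$ after $j$ steps is $f_j(x,u_{[0,j)})$, and $h_j=h\circ f_j$.

Fix a nominal law $\bar{\mathbb P}$ with zero mean and finite second moment, and a radius $\rho\ge0$. The ambiguity set is that of [1]:
$$\mathbb W=\{\mathbb P:\ \mathbb E_{u\sim\mathbb P}[u]=0,\ \mathcal W_2(\mathbb P,\bar{\mathbb P})\le\rho\}.$$
An input process is *admissible* if, for every $k$, the conditional law of $u_k$ given $u_{[0,k)}$ lies in $\mathbb W$ almost surely. This is the usual stagewise model of ambiguity [14], and it includes the i.i.d. inputs of [1]. Below, $\sup_u$ ranges over admissible processes.

**Assumption II.1.** There are $c\ge1$ and $\theta\in(0,1)$ such that $|f(x,u)|+|h(x)|\le c(1+|x|+|u|)$ and, for all $x,x'\in X$, $k\ge0$ and admissible inputs,
$$\mathbb E\,\Lambda(f_k(x,u))\le c\big(1+\theta^{2k}\Lambda(x)\big),\tag{2}$$
$$\mathbb E|h_k(x,u)-h_k(x',u)|^2\le c\,\theta^{2k}\big(\Lambda(x)+\Lambda(x')\big).\tag{3}$$

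We call $\Sigma$ *incrementally stable* if $X=\mathbb R^n$, the maps $f,h$ are Lipschitz, and $|f_k(x,u)-f_k(x',u)|\le c\theta^k|x-x'|$ for all input sequences. Telescoping then gives
$$|f_k(x,u)|\le c\theta^k|x|+c\sum_{i<k}\theta^{k-1-i}|f(0,u_i)|,$$
so Assumption II.1 holds with a larger $c$. It also holds for any *shift register*, whose state lists finitely many recent inputs, if the output has linear growth.

A reduced model is a Borel recursion
$$\hat\Sigma:\quad z_{k+1}=\hat f(z_k,u_k),\qquad \hat y_k=\hat h_0(z_k).$$
Its error $\gamma(\hat\Sigma)$ is the supremum of $\|y-\hat y\|_{\rm av}$ over admissible inputs and initial states. Restricting to i.i.d. inputs gives $\gamma_{\rm iid}(\hat\Sigma)\le\gamma(\hat\Sigma)$. The criterion $\lim_k\mathbb E|y_k-\hat y_k|^2$ of [1] equals $\|y-\hat y\|_{\rm av}^2$ whenever the limit exists.

An *encoder* is a Borel map $\phi:X\to\mathbb R^r$. A *decoder* is a Borel map $\psi:\phi(X)\to X$ with $\phi(\psi(z))=z$. Together with a readout $\hat h_0$, they define the *projected model*
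$$z_{k+1}=\phi\big(f(\psi(z_k),u_k)\big),\qquad \hat y_k=\hat h_0(z_k).\tag{4}$$
For linear $\phi$ and $\psi$ this is Petrov–Galerkin projection.

**Problem II.2.** Given $\Sigma$ and $\phi$, find a decoder and a readout such that:

- the decoded state $\psi(z_k)$ is bounded in mean square for all admissible inputs;
- the error $\gamma$ of (4) is bounded by quantities measured along trajectories of the full system only.

Dimension alone does not restrict Borel maps, since one real number can encode many. Our upper bounds therefore concern the projected model of a prescribed encoder, and our lower bounds count states.

## III. Main Results

### A. An A Priori Error Bound

**Definition III.1.** *Predictors* for $\phi$ are Borel maps $\hat h_j(z,u_{[0,j)})$, $j\ge0$, with $|\hat h_j(\phi(x),u)|\le c_j(1+|x|+|u|)$ for some constants $c_j$. Their *prediction errors* $\varepsilon_j\ge0$ are given by
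$$\varepsilon_j^2=\sup_{B>0}\ \limsup_{k\to\infty}\ \sup_{|x_0|\le B}\ \sup_u\ \mathbb E\big|y_{k+j}-\hat h_j(\phi(x_k),u_{[k,k+j)})\big|^2.\tag{5}$$
We put
$$\eta=\varepsilon_0+2\sum_{j\ge1}\varepsilon_j .$$

In (5) the true state is compressed once, after the transient has died out. The predictors for different $j$ need not be related, and they need not be recursive. Running $\Sigma$ from a fixed state is a predictor with $\varepsilon_j=O(\theta^j)$, so $\eta$ can always be made finite.

**Theorem III.2.** *Let Assumption II.1 hold and let $\eta<\infty$. Suppose that either*

*(a) $\phi$ has finite or countable range, or*

*(b) $f$, $h$, $\phi$ and all $\hat h_j$ are continuous.*

*Then for every $\delta>0$ there is a decoder such that the projected model (4) satisfies*
$$\gamma(\hat\Sigma)\le\varepsilon_0+2\sum_{j\ge1}\varepsilon_j+\delta.\tag{6}$$
*Moreover, $\sup_u\sup_k\mathbb E|\psi(z_k)|^2<\infty$ for every $z_0$.*

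*Proof.* See Appendix I. ∎

The decoded trajectory $\psi(z_k)$ alternates between a step of the full system and a jump inside a fibre $\phi^{-1}(z)$. We build a function $V$ that measures how much prediction error the adversary can still cause from a given state. The decoder minimizes $V$ on each fibre, so a jump gives the adversary no advantage. On average, the decoded trajectory then obeys the same bound on prediction errors as the full system.

One extra state gives the asymptotic stability requested in [1].

**Corollary III.3.** *In case (b), suppose that $\Sigma$ is incrementally stable, $f(0,0)=0$ and $\phi(0)=0$. Then there is a projected model of order $r+1$ that satisfies (6) and is input-to-state stable.*

*Proof.* The function $H(x)=\sup_{k\ge0}\theta^{-k}|f_k(x,0)|$ is Lipschitz. It satisfies $H(x)\ge|x|$ and $H(f(x,u))\le\theta H(x)+c'|u|$ for some $c'$. Apply Theorem III.2 to the encoder $(\phi,H)$, with predictors that ignore the last coordinate. That coordinate of $z_k$ is $H_k=H(\psi(z_k))$, and it obeys $H_{k+1}\le\theta H_k+c'|u_k|$. The remaining coordinates have norm at most $\max_{|x|\le H_k}|\phi(x)|$. ∎

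### B. Sharpness

A *randomized $K$-state model* draws $z_{k+1}\in[K]$ from a fixed kernel given $(z_k,u_k)$ and outputs a function of $z_k$. Let $\eta_{\rm iid}$ be defined like $\eta$, with only i.i.d. inputs in (5).

**Theorem III.4.** *Fix $\bar{\mathbb P}$ and $\rho>0$. All systems below are shift registers with bounded scalar output, and the lower bounds hold from every initial state.*

*(i) Let $\beta_2,\dots,\beta_L\ge0$ and $t\in\mathbb N$. For some $N$ there are a system, an encoder with at most $N$ values, and predictors with $\varepsilon_j=\beta_j$ for $2\le j\le L$ and $\varepsilon_j=0$ otherwise, such that every deterministic model with at most $N^t$ states has*
$$\gamma\ge2\sum_j\beta_j=\eta.$$

*(ii) Let $\beta_1,\dots,\beta_L\ge0$, $K\in\mathbb N$ and $\delta>0$. There are a system, an encoder with at most $3^L$ values, and predictors with $\varepsilon_j\le\beta_j$ for $1\le j\le L$ and $\varepsilon_j=0$ otherwise, such that every randomized $K$-state model has*
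$$\gamma_{\rm iid}\ge(1-\delta)\sum_j\beta_j.$$

*(iii) For every $\delta>0$ there is $N$ with the following property. For every $K$ there are a system with $|y_k|\le1$, an encoder with at most $N$ values, and predictors with $\eta_{\rm iid}\le\delta$, such that every randomized $K$-state model has $\gamma_{\rm iid}\ge0.09$.*

*Proof.* See Appendix II. ∎

By (i), the bound (6) cannot be improved by abandoning projection or by allowing polynomially more states. By (ii), the sum cannot be replaced by a multiple of $(\sum_j\varepsilon_j^2)^{1/2}$, even in the i.i.d. game of [1]. By (iii), an encoder must be tested on inputs that are not i.i.d., even if the reduced model will only ever see i.i.d. inputs.

### C. The Value of the Game

Theorem III.4 concerns the worst systems. We now show that the method is close to optimal for each system.

Let $\gamma_N$ be the infimum of $\gamma$ over deterministic models with at most $N$ states. Fix $x_0=x^\circ\in X$ and a window length $J$. The *static width* is
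$$d_N(J)=\inf\ \max_{0\le j<J}\ \sup_u\Big(\mathbb E\big|y_{J+j}-\hat h_j(\phi(u_{[0,J)}),u_{[J,J+j)})\big|^2\Big)^{1/2},$$
where the infimum is over Borel maps $\phi:\mathbb R^{mJ}\to[N]$ and predictors. Like a Hankel singular value, it measures a single compression of the past and involves no reduced dynamics.

**Theorem III.5.** *Under Assumption II.1 there is $C$, depending only on $c$ and $x^\circ$, such that for all $N,J\ge1$,*
$$\frac{d_N(J)}{\sqrt{2J}}-C\theta^J\ \le\ \gamma_N\ \le\ 2J\big(d_N(J)+C\theta^J\big).\tag{7}$$
*The upper bound is achieved by a projected model of the shift register of length $J$.*

*Proof.* See Appendix III. ∎

If $0<\gamma_N\le1/2$, take $J=\lceil\log\gamma_N/\log\theta\rceil$. The two sides of (7) then show that this projected model has error $O(\gamma_N\log^{3/2}(1/\gamma_N))$. The implied constant depends only on $c$, $\theta$ and $x^\circ$.

## IV. Construction of the Reduced Model

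For a function $F\ge0$ on $X$, define
$$(\mathcal TF)(x)=\sup_{\mathbb P\in\mathbb W}\int F(f(x,u))\,d\mathbb P(u).$$
The prediction residuals and their worst-case second moments are
$$\Delta_j(x,u)=h_j(x,u)-\hat h_j(\phi(x),u),\qquad \ell_j(x)=\sup_u\mathbb E|\Delta_j(x,u_{[0,j)})|^2.$$

**Algorithm 1** (decoder of Theorem III.2).

*Require:* an encoder, predictors, and $\delta>0$.

*Step 1.* Choose $a_j>\varepsilon_j$ with $A:=a_0+2\sum_{j\ge1}a_j\le\eta+\delta/3$. Put $\alpha=\delta/(9c)$ and $A'=A+3c\alpha$. Choose $J\ge1$ with $c\theta^{2J}(c+A'/\alpha)\le\delta^2/9$.

*Step 2.* Form
$$g=\sum_{j=0}^{J-1}\frac{\mathcal T\ell_j}{a_j}+\sum_{j=1}^{J-1}\frac{\ell_j}{a_j},\qquad G=g+2\alpha\Lambda.$$

*Step 3.* Find $M\ge1$ with
$$\mathcal T^MG\le A+2c\alpha+\alpha\Lambda,\tag{8}$$
and put $V=\sum_{k<M}\mathcal T^kG$.

*Step 4.* Choose a decoder with
$$V(\psi(z))\le\inf\{V(x):\phi(x)=z\}+\alpha.\tag{9}$$

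Appendix I shows that Steps 3 and 4 can always be completed.

Step 4 is convex in an important special case. In case (b), let $X=\mathbb R^n$, let $f(x,u)$ be affine in $x$, let $h$ and $\phi$ be linear, and let the predictors be affine in $z$. Then each $\ell_j$ is convex and $\mathcal T$ preserves convexity, so $V$ is finite and strongly convex. Its minimizer on a fibre is unique and depends continuously on $z$.

The encoder can be chosen by balancing. Let $\Sigma$ be incrementally stable with $f,h\in C^1$, and let $S$ be its stationary state covariance under i.i.d. inputs with law $\bar{\mathbb P}$. Take constant matrices that bound the Jacobians everywhere:
$$(\partial_xh_j)^\top\partial_xh_j\preceq O_j,\qquad \partial_{u_0}f_{j+1}(\partial_{u_0}f_{j+1})^\top\preceq R_j.$$
Choose weights $w_j>0$ with sum one such that $O=\sum_jO_j/w_j$ and $R=\sum_jR_j/w_j$ converge and $O\succ0$. Such choices always exist: multiples of $\theta^{2j}I$ are valid bounds, and $w_j=(1-\theta)\theta^j$ then works.

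**Corollary IV.1.** *Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $O(S+\rho^2R)$. For every $r$ and $\delta>0$ there is a projected model of order $r$, with a linear encoder, such that*
$$\gamma(\hat\Sigma)\le2\sqrt2\,\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}+\delta.$$

*Proof.* See Appendix IV. ∎

The encoder is of the type used in [9], with the covariance enlarged to account for ambiguity. The matrix $O$ need not be a contraction metric, and the system need not have any constant one.

## V. Illustrative Example

This example shows that the choice of decoder matters. Let $x=(s,t,w)$ with $s\in\mathbb R$, $t\in[0,1]$ and $w$ in the closed unit disc. Put $\chi(w)=1-|w|^2$, fix $\mu>0$, and consider
$$s_{k+1}=\big(\tfrac12+2t_k\chi(w_k)\big)s_k+u_{1,k}+\mu w_{2,k},$$
$$t_{k+1}=\chi(w_k),\qquad w_{k+1}=(\cos u_{2,k},\sin u_{2,k}),\qquad y_k=s_k.$$
Take $\bar{\mathbb P}=\mathcal N(0,I_2)$ and $\phi(x)=(s,t)$. Since $t_k=\chi(w_k)=0$ for $k\ge2$, Assumption II.1 holds.

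In the nominal steady state, $w$ is independent of $(s,t)$. The least-squares decoder therefore sets $w=(e^{-1/2},0)$. Using it once and then running the full system gives predictors with $\varepsilon_0=0$ and $\varepsilon_j\le2^{1-j}\mu$. Hence $\eta\le4\mu$ for every $\rho$.

Using the same decoder at every step gives $t_k=1-e^{-1}$ for $k\ge1$. The coefficient of $s_k$ becomes $\frac12+2(1-e^{-1})^2>1.29$, so the projected model diverges however small $\mu$ is.

Theorem III.2 guarantees another decoder with error at most $4\mu+\delta$. Here one can be written down. The choice $w=(1,0)$ reconstructs the state less accurately, but it yields $\hat s_{k+1}=\frac12\hat s_k+u_{1,k}$ and $\gamma\le2\mu$.

## VI. Conclusion

For stable nonlinear systems, worst-case prediction errors control the distributionally robust error of a suitably decoded projected model, and the resulting bound is sharp. Three questions remain open: when a continuous decoder exists beyond the convex case, how well $V$ can be approximated in high dimension, and whether randomization can lower the factor two.

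## Appendix I. Proof of Theorem III.2

We use finite-horizon dynamic programming for Borel models [16, Ch. 8]. For a nonnegative Borel function $F(x,u_{[0,k)})$, it states that
$$\sup_u\mathbb E F=\sup_{\mathbb P_0\in\mathbb W}\int\cdots\sup_{\mathbb P_{k-1}\in\mathbb W}\int F\,d\mathbb P_{k-1}(u_{k-1})\cdots d\mathbb P_0(u_0),$$
and that all the intermediate functions are universally measurable. It applies because $\mathbb W$ is weakly compact, hence Borel. In particular,
$$\mathcal T^k\Lambda\le c(1+\theta^{2k}\Lambda),\tag{10}$$
and $\mathcal T^k\ell_j(x_0)$ equals the innermost supremum in (5).

The operator $\mathcal T$ is monotone, subadditive and positively homogeneous. We also use that, conditionally on $u_{[0,k)}$, the remaining inputs of an admissible process are almost surely admissible.

*Step 1: the storage function.* Linear growth and the uniform bound on second moments in $\mathbb W$ give $G\le b\Lambda$ for some $b\ge2\alpha$. Choose $B$ with $\alpha B^2\ge2bc$. Since $a_j>\varepsilon_j$, we can choose $M$ so large that $2bc\theta^{2M}\le\alpha$ and
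$$\mathcal T^k\ell_j(x)\le a_j^2\qquad(k\ge M,\ j<J,\ |x|\le B).$$
For $|x|\le B$ this gives $\mathcal T^Mg\le A$, while (10) gives $2\alpha\mathcal T^M\Lambda\le2c\alpha+\alpha\Lambda$. For $|x|>B$, (10) gives $\mathcal T^MG\le bc+bc\theta^{2M}\Lambda\le\alpha\Lambda$. Thus (8) holds on $X$.

By subadditivity,
$$\mathcal TV\le V-G+\mathcal T^MG\le V-g-\alpha\Lambda+A+2c\alpha.\tag{11}$$
Also $2\alpha\Lambda\le V\le b'\Lambda$ for some $b'$.

*Step 2: the decoder.* In case (a), choose a point satisfying (9) in each of the countably many fibres.

In case (b), Fatou's lemma shows that each $\ell_j$ is lower semicontinuous, and that $\mathcal T$ preserves lower semicontinuity of nonnegative functions. Hence $V$ has compact sublevel sets and attains a minimum $v(z)$ on each fibre. The sets $\{v\le t\}=\phi(\{V\le t\})$ are compact, so $v$ is Borel. The set
$$\{(z,x):\phi(x)=z,\ V(x)=v(z)\}$$
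is therefore Borel, with nonempty compact sections over $\phi(X)$. Such a set contains the graph of a Borel map [17, Thm. 18.18], which we take as $\psi$.

*Step 3: the reduced model inherits (11).* Fix initial states and an admissible input. Put $\xi_k=\psi(z_k)$ and $\zeta_{k+1}=f(\xi_k,u_k)$. Both $\xi_{k+1}$ and $\zeta_{k+1}$ lie in the fibre of $z_{k+1}$. So (9) gives $V(\xi_{k+1})\le V(\zeta_{k+1})+\alpha$, and (11) gives
$$\mathbb EV(\xi_{k+1})\le\mathbb E\big[V(\xi_k)-g(\xi_k)-\alpha\Lambda(\xi_k)\big]+A'.\tag{12}$$
In particular $\mathbb EV(\xi_{k+1})\le(1-\alpha/b')\mathbb EV(\xi_k)+A'$, which proves the mean-square boundedness. Summing (12) and using $V\ge0$ yields
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[g(\xi_k)+\alpha\Lambda(\xi_k)\big]\le A'.\tag{13}$$

*Step 4: the output error.* Let $k\ge J$. In this step, a function with subscript $j$ is evaluated on the inputs $u_{[k-j,k)}$. We have $h_j(\xi_{k-j})=h_{j-1}(\zeta_{k-j+1})$. Since $\phi(\xi_i)=\phi(\zeta_i)$, we also have
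$$h_j(\zeta_{k-j})-h_j(\xi_{k-j})=\Delta_j(\zeta_{k-j})-\Delta_j(\xi_{k-j}).$$
Telescoping gives $y_k-\hat y_k=e'_k+e''_k$, where
$$e'_k=h_J(x_{k-J})-h_J(\xi_{k-J}),\qquad e''_k=\sum_{j=0}^{J-1}\Delta_j(\zeta_{k-j})-\sum_{j=1}^{J-1}\Delta_j(\xi_{k-j}).$$

Conditioning on $u_{[0,k-J)}$ and using (2), (3) and (13), we obtain
$$\|e'\|_{\rm av}^2\le c\theta^{2J}(c+A'/\alpha)\le\delta^2/9.$$

The Cauchy–Schwarz inequality with weights $a_j$, followed by conditioning in each term, gives
$$\mathbb E|e''_k|^2\le A\,\mathbb E\Big[\sum_{j=0}^{J-1}\frac{\mathcal T\ell_j(\xi_{k-j-1})}{a_j}+\sum_{j=1}^{J-1}\frac{\ell_j(\xi_{k-j})}{a_j}\Big].$$
The sum of the right side over $J\le k<T$ is at most $A\sum_{k<T}\mathbb Eg(\xi_k)$. By (13),
$$\|e''\|_{\rm av}\le\sqrt{AA'}\le A'\le\eta+2\delta/3.$$
The triangle inequality proves (6). ∎

## Appendix II. Proof of Theorem III.4

*Labels.* Choose a finitely supported zero-mean law $\mathbb P_0$ with $\mathcal W_2(\mathbb P_0,\bar{\mathbb P})\le\rho/2$. Let $\omega=(a,\varsigma)$ consist of $a\sim\mathbb P_0$ and an independent fair sign. It ranges over a finite set $\Omega$ that depends only on $\bar{\mathbb P}$ and $\rho$.

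Given a finite set of labels $v$, choose distinct numbers $\tau_v\in(0,\rho/2]$ smaller than half the least distance between atoms of $\mathbb P_0$. With $e_1$ the first unit vector, put
$$\iota(\omega,v)=a+\varsigma\tau_ve_1.$$
This map is injective, so the input determines its label. Inputs outside its range receive a default label. If $v$ is independent of $\omega$, the law of $\iota(\omega,v)$ lies in $\mathbb W$. Hence, for i.i.d. $\omega_k$, the process $u_k=\iota(\omega_k,v_k)$ is admissible in two cases: when $v_k$ is a function of $\omega_{[0,k)}$, and when the labels are i.i.d. and independent of the $\omega_k$.

In each part we construct two admissible inputs with the same $\mathbb E\hat y_k$, and with $\mathbb Ey_k=Y$ and $\mathbb Ey_k=-Y$ respectively for all large $k$. By Jensen's inequality, the two mean-square errors then add up to at least $2Y^2$. So $\|y-\hat y\|_{\rm av}\ge Y$ for one of the two inputs.

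### Part (i)

The construction combines the index and equality problems of communication complexity [15].

*The system.* Choose $\nu$ so large that $N=2\nu3^{L-1}$ and $K=N^t$ satisfy $2^\nu>K^{|\Omega|}$. Put
$$Q=K^{K|\Omega|2^\nu\nu},\qquad m_1=Q+1,\qquad m_{i+1}=Q^{m_1\cdots m_i}+1,\qquad \mathcal B=\prod_{i=1}^\nu[m_i].$$
Every colouring of $\mathcal B$ with $Q$ colours is constant on some *box*, meaning a product of $\nu$ two-element sets. Indeed, two values of the last coordinate induce the same colouring of the other coordinates, and the claim follows by induction.

A label is a triple $v=(b,s,q)\in\mathcal B\times\{\pm1\}^\nu\times[\nu]$. Let $i_k$ be the first coordinate in which $b_{k-1}$ and $b_k$ differ, with $i_k=1$ if they are equal. Define
$$F_k=s_k(i_k)\,\mathbf 1\{q_{k+1}=i_k\},\qquad y_k=2\sum_{l=2}^L\beta_lF_{k-l}.$$
The output is a function of the last $L+1$ inputs.

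*The encoder.* At time $k$ it stores $F_{k-L},\dots,F_{k-2}$, the index $i_{k-1}$ and the sign $s_{k-1}(i_{k-1})$. It has at most $N$ values. Together with $u_{[k,k+j)}$, it determines every term of $y_{k+j}$ except $2\beta_jF_k$, which is present only for $2\le j\le L$. Since $F_k\in\{0,s_k(q_{k+1})\}$, replacing $F_k$ by $s_k(q_{k+1})/2$ causes an output error of exactly $\beta_j$.

*The lower bound.* Take a deterministic model with at most $K$ states. Colour $b\in\mathcal B$ by the table
$$(z,\omega,s,q)\mapsto\hat f\big(z,\iota(\omega,(b,s,q))\big).$$
There are at most $Q$ colours, so we can fix a box on which the table is constant.

We build two inputs, marked $+$ and $-$, that share $\omega_k$, $b_k$, $q_k$ and the reduced trajectory $z_k$. Start with any $b_{-1}$ in the box and any $q_0$.

Suppose $z_k$, $b_{k-1}$ and $q_k$ are given. For $b$ in the box, each sign vector $s$ determines a map from $\Omega$ to next states, and this map does not depend on $b$. Since $2^\nu>K^{|\Omega|}$, two distinct vectors determine the same map. Choose a coordinate $i$ where they differ, and name them so that $s^\pm(i)=\pm1$. Obtain $b_k$ by switching coordinate $i$ of $b_{k-1}$ within the box. Use the labels $(b_k,s^\pm,q_k)$ at time $k$, and set $q_{k+1}=i$.

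These labels depend only on $\omega_{[0,k)}$, so both inputs are admissible. They lead to the same $z_{k+1}$, and they give $F_k=\pm1$ for all $k\ge1$. Thus $y_k=\pm2\sum_l\beta_l$ for $k>L$, while $\hat y_k$ is the same for both. ∎

### Part (ii)

Let $T_v$ be the transition matrix of a randomized $K$-state model under the input $\iota(\omega,v)$, averaged over $\omega$. Under i.i.d. labels with law $\lambda$, the reduced state is a Markov chain with matrix $T(\lambda)=\sum_v\lambda(v)T_v$.

Put $D=K^2+2$. Any $D$ of the matrices $T_v$ are affinely dependent. Separating positive from negative coefficients, as in Radon's theorem, gives:

(R) Any $D$ labels carry two laws $\lambda^\pm$ with disjoint supports and $T(\lambda^+)=T(\lambda^-)$.

*The system.* Choose an integer $t\ge1/\delta$. The labels form $t$ disjoint layers,
$$\mathcal V_1=[D],\qquad \mathcal V_i=\{\pm1\}^{\mathcal V_1\cup\dots\cup\mathcal V_{i-1}}\times[D].$$
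For $v'=(s,b)$ and $v$ in a lower layer, put $\chi(v,v')=\chi(v',v)=s(v)$. Within a layer put $\chi=0$. Define
$$y_k=\sum_{l=1}^L\beta_l\,\chi(v_{k-l-1},v_{k-l}).$$

*The encoder.* It stores these $L$ values of $\chi$. The only term of $y_{k+j}$ that it cannot recover is $\beta_j\chi(v_{k-1},v_k)$, which is present only for $1\le j\le L$. Replacing that term by zero gives the stated prediction errors.

*The lower bound.* Apply (R) to $\mathcal V_1$ to obtain $\lambda_1^\pm$. Given $\lambda_l^\pm$ for $l<i$, choose $s$ equal to $+1$ on the supports of all $\lambda_l^+$ and to $-1$ on those of all $\lambda_l^-$. Apply (R) to $\{s\}\times[D]$ to obtain $\lambda_i^\pm$.

The mixtures $\lambda^\pm=t^{-1}\sum_i\lambda_i^\pm$ have the same transition matrix, and hence the same $\mathbb E\hat y_k$. Under $\lambda^\pm$, two labels from different layers have $\chi=\pm1$. Therefore $\mathbb Ey_k=\pm(1-1/t)\sum_l\beta_l$ for $k>L$. ∎

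### Part (iii)

*The system.* Keep $D=K^2+2$ and use the labels $[D]\cup\{\pm1\}^D$. Put $\chi(s,b)=s(b)$ for $s\in\{\pm1\}^D$ and $b\in[D]$, and $\chi=0$ for all other pairs. If some label $\kappa$ has frequency at least $0.75$ in $v_{[k-2L,k-L)}$, set $y_k=\chi(\kappa,v_{k-2L})$. Otherwise set $y_k=0$.

*The encoder.* At time $k$ it stores $y_k,\dots,y_{k+L}$, which depend only on past inputs. Let $\kappa_1$ be a most frequent label in $v_{[k-L,k)}$. For each entry $v$ of this window, the encoder also stores $\mathbf 1\{v=\kappa_1\}$ and $\chi(\kappa_1,v)$. It has at most $N=3^{L+1}6^L$ values, regardless of $K$.

Prediction is exact for $j\le L$ and for $j\ge2L$. For $L<j<2L$, the predictor finds a most frequent label $\kappa_2$ in $v_{[k,k+L)}$. If its frequency is below $0.65$, the prediction is zero. Otherwise the predictor computes $y_{k+j}$ as if $\kappa_1=\kappa_2$ were the only candidate for $\kappa$.

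Let the inputs be i.i.d. The Dvoretzky–Kiefer–Wolfowitz inequality [18] bounds by $2e^{-2La^2}$ the probability that an empirical distribution function of $L$ samples deviates anywhere by more than $a$. Order the labels and apply it with $a=0.02$ to the three windows defining $\kappa_1$, $\kappa_2$ and $y_{k+j}$. Outside an event of probability at most $6e^{-L/1250}$, all label frequencies in these windows are within $0.04$ of their probabilities. The prediction is then exact:

- If $\kappa_2$ has frequency below $0.65$, all frequencies in the three windows are below $0.73$, so $y_{k+j}=0$.
- Otherwise $\kappa_2$ has frequency at least $0.57$ in all three windows. It therefore equals $\kappa_1$ and is the only candidate for $\kappa$.

The prediction error never exceeds $2$, so $\eta_{\rm iid}\le10Le^{-L/2500}$. Choose $L\ge200$ such that this is at most $\delta$.

*The lower bound.* Apply (R) to $[D]$, and choose $s$ equal to $\pm1$ on the support of $\lambda^\pm$. Consider the two label laws that equal $s$ with probability $0.9$ and otherwise follow $\lambda^\pm$. They have the same transition matrix. Under them $\pm y_k\in\{0,1\}$ for $k\ge2L$, and $\pm y_k=1$ whenever $v_{k-2L}\ne s$ and $s$ has frequency at least $0.75$ in the window. By Hoeffding's inequality, this event has probability at least $0.1-e^{-0.045L}\ge0.09$. The probability is the same for both laws, and $y_k=0$ outside the event. The claim follows. ∎

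## Appendix III. Proof of Theorem III.5

Let $\tilde y_k=h_J(x^\circ,u_{[k-J,k)})$. This is the output of a shift register that satisfies Assumption II.1. Define $\tilde d$ and $\tilde\gamma$ like $d_N(J)$ and $\gamma_N$, with $\tilde y$ in place of $y$.

Put $C_0^2=c(c+(c+1)\Lambda(x^\circ))$. By (2) and (3), $\mathbb E|y_k-\tilde y_k|^2\le C_0^2\theta^{2J}$ for $k\ge J$ when $x_0=x^\circ$. The same holds for all large $k$ from any other initial state. Hence
$$|\tilde d-d_N(J)|\le C_0\theta^J,\qquad|\tilde\gamma-\gamma_N|\le C_0\theta^J.$$
It suffices to prove $\tilde d/\sqrt{2J}\le\tilde\gamma\le(2J-1)\tilde d$ and to take $C=2C_0$.

*Upper bound.* Let $d'>\tilde d$, and take an encoder and predictors with errors at most $d'$ in the definition of $\tilde d$. This encoder is a function of the state of the shift register. Conditioning on $u_{[0,k-J)}$ in (5) gives $\varepsilon_j\le d'$ for $j<J$. For $j\ge J$, the inputs $u_{[k,k+j)}$ determine $\tilde y_{k+j}$, so we may take $\varepsilon_j=0$. Theorem III.2(a) gives a projected model with at most $N$ states and error at most $(2J-1)d'+\delta$. For $d'-\tilde d$ and $\delta$ small enough, its error with respect to $y$ is within the upper bound of (7).

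*Lower bound.* We may assume $\tilde d>0$. Fix $0<d'<\tilde d$ and a deterministic model with at most $N$ states.

For each state $z$, running the model from $z$ for $J$ steps defines an encoder, and running it further defines bounded predictors. By the definition of $\tilde d$, there is an admissible input law for which the mean-square error exceeds $d'^2$ at some time in $[J,2J)$.

Divide time into blocks of length $2J$. In each block, use the input law associated with the reduced state at the start of that block. This state is a function of past inputs, so the resulting process is admissible. Each block contributes at least $d'^2$ to the expected sum of squared errors. Thus $\|\tilde y-\hat y\|_{\rm av}\ge d'/\sqrt{2J}$. ∎

## Appendix IV. Proof of Corollary IV.1

Given an admissible input, couple the conditional law of each $u_k$ optimally with $\bar{\mathbb P}$. The couplings can be chosen measurably [19, Cor. 5.22]. This produces an i.i.d. sequence $\bar u_k\sim\bar{\mathbb P}$ with $\mathbb E|u_k-\bar u_k|^2\le\rho^2$.

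Put $D_k=f_k(x_0,u)-f_k(x_0,\bar u)$. Changing one input at a time gives, for every $\lambda\in\mathbb R^n$,
$$\big(\mathbb E|\lambda^\top D_k|^2\big)^{1/2}\le\rho\sum_j(\lambda^\top R_j\lambda)^{1/2}\le\rho\,(\lambda^\top R\lambda)^{1/2}.$$
The trajectory $f_k(x_0,\bar u)$ approaches a stationary solution in mean square, uniformly for bounded $x_0$. Let $\bar x$ be the stationary mean and put $P=S+\rho^2R$. Then
$$\mathbb E(x_k-\bar x)(x_k-\bar x)^\top\preceq2P+o(1)I,$$
uniformly over bounded initial states and admissible inputs.

Choose linear coordinates in which $O=I$ and $P=\operatorname{diag}(\sigma_i^2)$. Let $\phi$ keep the first $r$ coordinates, and let $E$ be the coordinate projection onto the others. The predictors
$$\hat h_j(\phi(x),u)=h_j\big(x-E(x-\bar x),u\big)$$
are well defined and Lipschitz. They satisfy $\varepsilon_j^2\le2\operatorname{Tr}(EO_jEP)$. By the Cauchy–Schwarz inequality,
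$$\eta\le2\Big(\sum_j\varepsilon_j^2/w_j\Big)^{1/2}\le2\big(2\operatorname{Tr}(EP)\big)^{1/2}=2\sqrt2\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.$$
Theorem III.2(b) now gives the result. ∎
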